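\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate}
\DeclareMathOperator{\CAN}{CAN}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Out}{Out}
\newcommand{\kmax}{k^{\max}}

\begin{document}
\title{Combinatorial Testing with Random Constraints: The Tipping Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A device with $k$ switches can be tried on every pair of settings with about $\log_2 k$ tests, and the exact minimum has been known for fifty years. What is left of that result when $ck$ pairs of settings are forbidden at random? We show that there is a sharp threshold at $c=1/2$, halfway to the density at which valid tests cease to exist. For $c<1/2$, the device needs as many tests as $\gamma(c)k$ unconstrained switches, where $\gamma(c)$ is an explicit series. With high probability, this gives the optimum within one test for all large $k$, and exactly for almost all $k$. For $1/2<c<1$, the optimum exceeds $\log_2 k$ by a constant factor but remains logarithmic. The same threshold decides whether switches can be on about as often as off. We also show that the balanced column conjecture of Serra et al.\ is false in general, but holds with high probability below the threshold for almost all $k$.
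\end{abstract}

\section{Introduction}

A pairwise test suite exercises every combination of values on every two parameters of a system~\cite{colbourn}. For $k$ binary parameters, Katona~\cite{katona} and Kleitman and Spencer~\cite{ks} determined the smallest size $\CAN(k)$ of such a suite. Real systems, however, forbid some combinations. The resulting problem was formalized by Danziger et al.~\cite{danziger}, and it is NP-hard even for binary parameters~\cite{maltais}.

Serra et al.~\cite{serra} recently examined how much of the unconstrained theory survives. They showed that constraints may raise or lower the optimum, and that they force some parameters to take one value more often than the other. They argued that balance is nevertheless the key to optimal suites, and conjectured that unconstrained parameters can always be balanced. They also asked how the optimum under random constraints compares with $\CAN(k)$, and explored that question by computation on up to 50 parameters.

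We answer it for large $k$. To our knowledge, only general bounds were available. The problem is an edge clique cover problem, and Alon's bound for complements of graphs of small degree~\cite{alon} gives $O(\log^3 k)$ tests in our setting. Sharper clique cover results exist for dense random graphs~\cite{frieze} and for complements of paths and cycles~\cite{ning}. They do not apply here, because constraints imply further constraints, and a sparse system creates large dense patches of forbidden pairs.

With about $ck$ random constraints, our contributions are as follows:
\begin{enumerate}[(i)]
\item we prove a deterministic extension of the Kleitman--Spencer formula, in which the number of parameters is replaced by a \emph{volume} (Section~\ref{sec:volume});
\item for $c<1/2$, we show that the optimum is $\CAN\big((\gamma(c)+o(1))k\big)$ with high probability, so linearly many constraints cost a bounded number of tests (Section~\ref{sec:below});
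\item for $1/2<c<1$, we show that the optimum lies between $(1+\delta)\log_2k$ and $C\log_2k$ with high probability, where $\delta,C>0$ depend on $c$ (Section~\ref{sec:above}); and
\item we refute the conjecture of Serra et al., and show that $c=1/2$ is where typical systems lose their balance (Section~\ref{sec:balance}).
\end{enumerate}

\section{Background and Notation}\label{sec:background}

Let $X_1,\dots,X_k$ be binary parameters, with $k\ge2$. A \emph{literal} $a$ is a statement $X_i=\alpha$, and $\bar a$ is its negation. A \emph{constraint} is a pair $\{a,b\}$ of literals on distinct parameters that must not both be true. A \emph{system} $\Phi$ is a set of constraints. A test is \emph{valid} if it obeys them, and $\Phi$ is \emph{satisfiable} if it has a valid test. A literal or a set of literals is \emph{feasible} if it is true in some valid test.

A \emph{covering array} for $\Phi$ is a matrix whose rows are valid tests, such that every feasible pair of literals is true in some row. Let $\OPT(\Phi)$ be the least number of rows. As in~\cite{serra}, implicitly forbidden pairs need not be covered. We identify a binary word, such as a column, with the set of positions of its ones, and call the size of that set its \emph{weight}. Logarithms are in base 2 unless written $\ln$.

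Without constraints, $N$ tests accommodate exactly
\begin{equation}\label{eq:kmax}
\kmax(N)=\binom{N-1}{\lceil N/2\rceil}\sim\frac12\binom{N}{\lfloor N/2\rfloor}\sim\frac{2^N}{\sqrt{2\pi N}}
\end{equation}
parameters~\cite{katona,ks}. For real $x$, let $\CAN(x)$ be the least $N$ with $\kmax(N)\ge x$. Thus $\CAN(x)=\log x+\frac12\log\log x+O(1)$.

The \emph{implication digraph}~\cite{apt} has arcs $a\to\bar b$ and $b\to\bar a$ for each constraint $\{a,b\}$. Let $\Out(x)$ be the set of literals reachable from $x$, including $x$. Note that $y\in\Out(x)$ if and only if $\bar x\in\Out(\bar y)$. Two feasible literals \emph{conflict} if they are not feasible together. The following is standard.

\begin{proposition}[Pairs Suffice]\label{prop:pairs}
In a satisfiable system, a literal $x$ is infeasible if and only if $\bar x\in\Out(x)$. Feasible literals $x,y$ conflict if and only if $\bar y\in\Out(x)$. Every set of feasible literals without conflicts is feasible.
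\end{proposition}
\begin{proof}
Let $W$ be the set of literals reachable from a set $S$. If $W$ contains a literal and its negation, then $S$ is infeasible. Otherwise, overwriting any valid test with $W$ gives a valid test. The first case occurs exactly when $\bar y\in\Out(x)$ for some $x,y\in S$, possibly equal. \qed
\end{proof}

The \emph{constraint graph} is the multigraph with a vertex for each parameter and an edge for each constraint of $\Phi$. Implied constraints are not edges. A walk is \emph{straight} if consecutive edges use opposite literals of the parameter between them. Straight walks are the projections of directed walks in the implication digraph, and they never use an edge twice in succession. Paths have distinct vertices. The \emph{cycle rank} of a graph is the number of edges outside a spanning forest.

In the random system $\Phi(k,c)$, each of the $2k(k-1)$ possible constraints is present independently with probability $p=c/(2k)$. We fix $c$, and write \emph{whp} for ``with probability tending to 1 as $k\to\infty$''. The system is a random 2-SAT formula, so whp it is satisfiable if $c<1$ and unsatisfiable if $c>1$~\cite{chvatal,goerdt}. The expected number of straight paths with $\ell$ edges from a given vertex is at most
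\begin{equation}\label{eq:straight}
k^\ell\,2^{\ell+1}p^\ell=2c^\ell .
\end{equation}
Merging parallel edges turns the constraint graph into a binomial random graph of average degree $2c+o(1)$. For standard facts on that graph, see~\cite{er,jlr}.

\section{From Counting Parameters to Measuring Volume}\label{sec:volume}

Consider the implications $X_1\le X_2\le X_3$, and separately the implications $X_1\le X_2$ and $X_1\le X_3$. The following matrices cover their feasible pairs of unequal values:
\[
\arraycolsep5pt
\mathbf M^{(1)}=\begin{pmatrix}0&0&1\\0&1&1\end{pmatrix},\qquad
\mathbf M^{(2)}=\begin{pmatrix}0&1&0\\0&0&1\end{pmatrix}.
\]
The column $[1~0]^T$ is absent from $\mathbf M^{(1)}$, but it lies between two columns that are present. However we extend the matrix, such a column is lost to every unrelated parameter. The first system therefore occupies four columns, whereas the second occupies three.

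In general, we regard a poset $P$ as the system whose valid tests are the up-sets of $P$. The values $(0,0)$ and $(1,1)$ are then always feasible, and $(X_x,X_y)=(1,0)$ is feasible exactly when $x\not\le y$.

\begin{definition}[Dimension and Volume]
An \emph{embedding} of $P$ is a map $\varphi:P\to\{0,1\}^d$ such that $\varphi(x)\subseteq\varphi(y)$ if and only if $x\le y$. Its \emph{hull} consists of the words $z$ with $\varphi(x)\subseteq z\subseteq\varphi(y)$ for some $x,y\in P$. Let $d(P)$ be the least possible $d$, and let $\vol(P)$ be the least size of a hull over all embeddings.
\end{definition}

We have $|P|\le\vol(P)\le2^{d(P)}$. An unconstrained parameter is a \emph{singleton} poset, of volume 1. The number $d(P)$ is known as the 2-dimension~\cite{trotter}. The least hull size was introduced by Katona and Nagy~\cite{kn} and by Dove and Griggs~\cite{dg}, who showed that it determines asymptotically how many unrelated copies of a fixed poset fit in the Boolean lattice. The chain count in Section~\ref{sec:lb} and the slots in Section~\ref{sec:ub} adapt the method of~\cite{kn}. In addition, we must cover all four pairs of values, place a prescribed mixture of posets of unbounded size, and include a part that is not a poset.

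\begin{theorem}[Volume Formula]\label{thm:volume}
Fix $\varepsilon,\eta>0$ and $B\ge1$, and let $k$ be sufficiently large. Let $\Phi$ be a system on $k$ parameters that is the disjoint union of a satisfiable system $\Phi_0$ on at most $B$ parameters and posets $P_1,\dots,P_n$ with
\begin{equation}\label{eq:moment}
\sum_{i=1}^n2^{(1+\eta)d(P_i)}\le Bk .
\end{equation}
Then, with $V=\sum_i\vol(P_i)$,
\[
\CAN\big((1-\varepsilon)V\big)\le\OPT(\Phi)\le\CAN\big((1+\varepsilon)V\big).
\]
Moreover, there is a covering array with $N=\CAN((1+\varepsilon)V)$ rows in which the column of every singleton has weight $\lfloor N/2\rfloor$.
\end{theorem}

In each half of the proof, we call $P_i$ \emph{small} if $d(P_i)\le d_0$ and \emph{large} otherwise, for a suitable constant $d_0$. Note that $V\ge k-B$.

\subsection{The Lower Bound}\label{sec:lb}

By~\eqref{eq:moment}, the large posets have total volume at most $2^{-\eta d_0}Bk$. Choose $d_0$ so that this is at most $\varepsilon V/2$.

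Take a covering array with $N$ rows. The columns outside $\Phi_0$ are distinct, so $N\to\infty$. The columns of $P_i$ form an embedding. Let $\mathcal H_i$ be its hull, and let $\mathcal H_i'$ consist of the complements of the members of $\mathcal H_i$. A containment between members of two of these $2n$ families would yield two nested columns in different posets, or two columns without a common one, or two columns without a common zero. (In the last two cases the columns may coincide.) All of these are impossible. Hence every maximal chain in $\{0,1\}^N$ meets at most one of the families. No family contains a constant word.

Let $q(z)\ge1/\binom N{\lfloor N/2\rfloor}$ be the probability that a uniformly random maximal chain contains $z$. For nonconstant $z\subsetneq z'$, the probability that it contains both is at most $q(z)/(N-|z|)$ and at most $q(z')/|z'|$. It is therefore at most $(q(z)+q(z'))/N$. By the Bonferroni inequality, the chain meets a given set of $t\le N$ nonconstant words with probability at least $(1-t/N)\,t/\binom N{\lfloor N/2\rfloor}$.

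For each small $P_i$, apply this to $\vol(P_i)\le2^{d_0}$ members of $\mathcal H_i$, and likewise to $\mathcal H_i'$. The events are disjoint, so
\[
2\,(1-\varepsilon/2)\,V\,(1-2^{d_0}/N)\le\binom N{\lfloor N/2\rfloor}.
\]
By~\eqref{eq:kmax}, it follows that $\kmax(N)\ge(1-\varepsilon)V$ for large $k$. \qed

\subsection{The Construction}\label{sec:ub}

Let $N=\CAN((1+\varepsilon)V)$, so that $2^N\ge k\sqrt N$ by~\eqref{eq:kmax}. Fix $\delta\in(0,1)$ with $(1-\delta)^4(1+\varepsilon)\ge1$. The columns of each poset will agree everywhere except on one block of rows, where they form an embedding. All rows will thus be valid on that poset, and its feasible pairs of unequal values will be covered.

\paragraph{Guard rows.} Add an unconstrained dummy parameter to $\Phi_0$, and list the valid tests of the resulting system, of which there are at most $2^{B+1}$. Repeat each of them $s$ times, where $2^{B+2-s}\le\delta$. These are the first $g$ rows, and $g$ is bounded in terms of $B$ and $\delta$. In all later rows, $\Phi_0$ repeats any valid test.

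A word on the guard rows is \emph{mixed} if it is nonconstant on each group of $s$ repeated rows. At least $(1-\delta)2^g$ words are mixed. On the guard rows, each small poset will use one mixed word for all its columns, and each large poset will copy the column of the dummy.

This covers every feasible pair involving $\Phi_0$, every pair between a small and a large poset, and the values $(0,0)$ and $(1,1)$ on any two parameters of large posets. We can now use the other $N-g$ rows separately for the large and the small posets.

\paragraph{Large posets.} It remains to make columns of different large posets incomparable. Take a prefix-free code for the positive integers in which $d$ has length at most $2\log d+1$, and replace each 0 with 01 and each 1 with 10. The columns of a poset of dimension $d$ continue with the codeword of $d$, which makes columns of different dimensions incomparable. The next $d$ rows hold the embedding. On the remaining $L$ rows, the posets of dimension $d$ receive distinct words of weight $\lfloor L/2\rfloor$.

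There are enough such words. Choose $d_0$ so that $2^{\eta d}\ge2^{g+3}Bd^4$ for all $d>d_0$. Since $L\ge N-g-4\log d-2-d$,
\[
\frac{2^L}{2\sqrt N}\ge\frac{k}{2^{g+3}d^4\,2^d}\ge Bk\,2^{-(1+\eta)d}.
\]
By~\eqref{eq:moment}, the right side bounds the number of posets of dimension $d$. If there is any, then $L\ge0$, and $\binom L{\lfloor L/2\rfloor}\ge2^L/(2\sqrt N)$.

\paragraph{Slots for small posets.} There is a bounded number $\tau$ of isomorphism types of small posets. Fix a constant $b\ge1$ and, for each type $Q$, an embedding in $\{0,1\}^b$ whose hull $\mathcal H_Q$ has size $\vol(Q)$. Padding with zeros allows a common $b$. Let $V_Q$ be the total volume of the posets of type $Q$. Choose constants $u,r$ with $2^u\ge\tau/\delta$ and $(1-2^{-b})^r\le\delta$.

Each column will begin with a \emph{head} of length $h=g+u+1+br$. It consists of a mixed word, a word of length $u$, a single one, and $r$ blocks of length $b$. The first two parts form a \emph{cell}. There are $M\ge\max\{2^u,(1-\delta)2^{g+u}\}$ cells. Order them by increasing weight and give $\lceil(1-\delta)MV_Q/V\rceil$ of them to each type $Q$, with the singleton type receiving the first ones. This is possible because $\delta M\ge\tau$.

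A \emph{slot} of type $Q$ is a cell of that type together with a sequence
\[
(z_1,\dots,z_{j-1},*,z_{j+1},\dots,z_r),\qquad z_i\in\{0,1\}^b,\quad z_1,\dots,z_{j-1}\notin\mathcal H_Q .
\]
Replacing the star with the embedding of $Q$ gives the heads of that slot. The number of slots per cell is
\[
\frac{2^{br}-(2^b-\vol(Q))^r}{\vol(Q)}\ge\frac{(1-\delta)2^{br}}{\vol(Q)} .
\]

Number all slots $1,2,\dots$ lexicographically, first by cell and then by sequence, using the following orders. Up to and including the star, we put first the words outside $\mathcal H_Q$ that are contained in a member of $\mathcal H_Q$, then the star, and then the other words outside $\mathcal H_Q$. Within each group, and after the star, we order words by increasing weight. Ties are broken in a fixed way. Since $\mathcal H_Q$ contains every word between two of its members, these orders respect containment when the star stands for any member of $\mathcal H_Q$. By looking at the first place where two slots differ, we obtain:
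\begin{equation}\label{eq:slots}
\text{if $i<j$, then no head of slot $j$ is contained in a head of slot $i$.}
\end{equation}

\paragraph{Tails for small posets.} Each small poset receives its own pair consisting of a slot of its type and a \emph{tail}, which is a word of length $N-h$ shared by its columns. In a singleton slot, we allow the tails that bring the column to weight $\lfloor N/2\rfloor$. These have weight at least $\lfloor N/2\rfloor-h$. In any other slot $i$, we allow the tails of weight $\lfloor N/2\rfloor-h-i$.

Both $h$ and the number of slots are bounded. For large $k$, each slot therefore allows at least $(1-\delta)2^{1-h}\kmax(N)$ tails. The number of pairs available to type $Q$ is at least
\[
(1-\delta)^2\,2^{g+u}\frac{V_Q}V\cdot\frac{(1-\delta)2^{br}}{\vol(Q)}\cdot(1-\delta)2^{1-h}(1+\varepsilon)V\ \ge\ \frac{V_Q}{\vol(Q)},
\]
which is the number of posets of that type.

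Any two columns of small posets share a one and have weight at most $N/2$, so they also share a zero. Finally, take columns of two different small posets. If both are singletons, the columns are distinct and of equal weight. If they use the same slot, their tails are distinct and of equal weight. Otherwise, the earlier slot has the heavier tail, which excludes one containment, and~\eqref{eq:slots} excludes the other. The columns are incomparable in every case, which completes the proof of Theorem~\ref{thm:volume}. \qed

\section{Below the Threshold}\label{sec:below}

For $c<1/2$, nearly all parameters lie in tree components of the constraint graph. Working outward from a root, we can choose a \emph{positive} literal for each parameter of a tree so that every constraint has exactly one positive literal. After complementing columns, each constraint is an implication $X_x\le X_y$, drawn as an arc $x\to y$. The tree is then a poset, and its directed paths are its straight paths.

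By~\eqref{eq:straight}, we expect at most $2kc^\ell$ chains of $\ell$ implications, and such a chain has volume $2^\ell$. This suggests that the total volume is linear when $2c<1$. To prove it all the way to $1/2$, we need a bound on the dimension of a tree in which $\ell$ has coefficient exactly 1.

\subsection{Trees Are Barely Harder Than Their Longest Chains}

\begin{lemma}[Tree Dimension]\label{lem:tree}
If an oriented tree $T$ has $s\ge2$ vertices and its longest directed path has $\ell$ edges, then $d(T)\le\ell+O(\sqrt s\log s)$.
\end{lemma}
\begin{proof}
An up-set \emph{separates} $(x,y)$ if it contains $x$ but not $y$. We need a family of up-sets of the stated size that separates all pairs with $x\not\le y$. Write ${\uparrow}x$ and ${\downarrow}x$ for the up-set and the down-set generated by $x$, and let $r=\lceil\sqrt s\,\rceil$.

\emph{Twigs.} Root $T$ anywhere. Let the \emph{trunk} $R$ consist of the root and the vertices whose rooted subtrees have more than $r$ vertices. It is a subtree with $O(r)$ leaves. The components of $T-R$, or \emph{twigs}, have at most $r$ vertices each. Let $\pi(x)$ be the vertex of $R$ closest to $x$.

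If $x\not\le\pi(x)$, then ${\uparrow}x$ lies within the twig of $x$. Number the vertices of each twig, and give the twigs distinct binary labels of length $\lceil\log s\rceil$. For each $i\le r$, each position, and each bit, consider the twigs whose label has that bit in that position. Take the union of ${\uparrow}x$ over their $i$-th vertices $x$ with $x\not\le\pi(x)$. These $O(r\log s)$ up-sets separate all required pairs with $x\not\le\pi(x)$. Dually, as many separate those with $\pi(y)\not\le y$.

Every remaining pair has $x\le\pi(x)$ and $\pi(y)\le y$, and hence $\pi(x)\not\le\pi(y)$. The preimage under $\pi$ of an up-set of $R$ is an up-set of $T$. It thus suffices to show that $d(R)\le\ell+O(r)$, and we now work within $R$.

\emph{Different segments.} Cut the $O(r)$ edges incident to vertices of degree at least 3. Then cut $O(r)$ more edges, so that the remaining pieces, or \emph{segments}, are paths with at most $r$ vertices. Cut edges meet segments only at their ends. For each cut edge $u\to v$, let $R_u$ and $R_v$ be the two sides of that edge in $R$, and take the up-sets
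\[
R_v,\qquad R_u\setminus{\downarrow}u,\qquad R_u\cup{\uparrow}v .
\]
The first separates all pairs with $x\in R_v$ and $y\in R_u$. If $x\in R_u$, $y\in R_v$, and $x\not\le y$, then $x\not\le u$ or $v\not\le y$, so the second or the third separates $(x,y)$.

\emph{Comparable pairs.} For $1\le i\le\ell$, take the set of vertices at which a directed path with at least $i$ edges ends. These $\ell$ up-sets separate all pairs with $y<x$.

\emph{Incomparable pairs in one segment.} Such a segment has edges pointing both ways, and we call it \emph{flexible}. Any values in $\{0,1\}$ at its two ends extend to a monotone labeling of the segment. Fix $i\le r$. On each flexible segment $Q$, let $\sigma_Q$ be the indicator of ${\uparrow}x$ for the $i$-th vertex $x$ of $Q$, or zero if there is no such vertex.

Since $R$ is a tree, there is a 0--1 labeling $f$ of the vertices not interior to flexible segments with two properties. It is constant across every edge outside the flexible segments, and it gives equal values to the ends of $Q$ exactly when $\sigma_Q$ does. For each $Q$, one of $f$ and $1-f$ agrees with $\sigma_Q$ at both ends. Extend that one by $\sigma_Q$, and extend the other monotonically in any way. This gives two up-sets for each $i$, and these $2r$ up-sets separate all remaining pairs. \qed
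\end{proof}

\subsection{The Optimal Number of Tests}

Let $\mathcal T_s$ be the set of oriented trees on $\{1,\dots,s\}$, and define
\begin{equation}\label{eq:gamma}
\gamma(c)=\sum_{s\ge1}\frac{c^{s-1}e^{-2cs}}{s!}\sum_{T\in\mathcal T_s}\vol(T).
\end{equation}
For $c<1/2$, replacing $\vol(T)$ with $s$ would make the sum equal to 1. The smallest tree with $\vol(T)>s$ is the chain of $\mathbf M^{(1)}$, which gives $\gamma(c)=1+c^2+O(c^3)$ as $c\to0$.

\begin{theorem}[Effective Number of Parameters]\label{thm:below}
Let $0<c<1/2$ and $\varepsilon>0$. Then $\gamma(c)$ is finite and, whp,
\[
\CAN\big((1-\varepsilon)\gamma(c)k\big)\le\OPT(\Phi(k,c))\le\CAN\big((1+\varepsilon)\gamma(c)k\big).
\]
\end{theorem}
\begin{proof}
Let $\Phi_0$ consist of the components that are not trees. Each of its vertices starts a walk on distinct edges that first revisits a vertex at its last step. The expected number of such walks is at most $\sum_\ell\ell\,k^\ell(4p)^\ell=\sum_\ell\ell(2c)^\ell$. Hence the expected number of parameters of $\Phi_0$ is $O(1)$.

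The component of a vertex is dominated by a branching process with binomial offspring of mean $2c<1$. It therefore has $s$ vertices with probability $O(e^{-\theta s})$, for some $\theta>0$. Together with~\eqref{eq:straight}, this bounds the expected number of tree components with $s$ vertices and longest directed path of length $\ell$ by
\[
O\big(k\min\{c^\ell,e^{-\theta s}\}\big)\le O\big(k\,c^{(1-\kappa)\ell}e^{-\kappa\theta s}\big)
\]
for any $\kappa\in(0,1)$. Choose $\kappa,\eta>0$ so small that $2^{1+\eta}c^{1-\kappa}<1$. Summing over tree components and using Lemma~\ref{lem:tree},
\begin{equation}\label{eq:expect}
\mathbb E\sum_T2^{(1+\eta)d(T)}\le O(k)\sum_{\ell\ge0}\big(2^{1+\eta}c^{1-\kappa}\big)^\ell\sum_{s\ge1}2^{O(\sqrt s\log s)}e^{-\kappa\theta s}=O(k).
\end{equation}
By Markov's inequality, the hypotheses of Theorem~\ref{thm:volume} hold with probability at least $1-O(1/B)-o(1)$. Since $B$ is arbitrary, it remains to show that $V/k\to\gamma(c)$ in probability.

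Root each tree at its first parameter $X_i$, with positive literal $X_i=1$. On a given set of $s$ parameters, each $T\in\mathcal T_s$ then arises from $2^{s-1}$ sets of constraints. The expected number of components that give $T$ is
\[
\binom ks(2p)^{s-1}(1-p)^{4sk+O_s(1)}\sim k\,\frac{c^{s-1}e^{-2cs}}{s!}.
\]
The variance is $O(k)$, because distinct overlapping sets cannot both be components, and the events for disjoint sets are independent up to a factor $1+O(1/k)$. So the volume of the trees with at most $s_0$ vertices, divided by $k$, converges in expectation and in probability to the corresponding partial sum of~\eqref{eq:gamma}. By~\eqref{eq:expect}, these partial sums are bounded, and hence $\gamma(c)<\infty$.

A tree with more than $s_0$ vertices has $\vol(T)\le2^{d(T)}\le s_0^{-\eta}2^{(1+\eta)d(T)}$. By~\eqref{eq:expect}, such trees have expected total volume $O(s_0^{-\eta}k)$. Letting $s_0\to\infty$ finishes the proof. \qed
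\end{proof}

Since one more test roughly doubles $\kmax$, an asymptotic formula inside $\CAN$ is usually an exact formula for the optimum.

\begin{corollary}[Exact Optimum]\label{cor:exact}
Let $0<c<1/2$. Whp, $\OPT(\Phi(k,c))$ is within 1 of $\CAN(\gamma(c)k)$, and so equals $\CAN(k)+O(1)$. Moreover, there is a set $\mathcal K_c$ of integers of density 1 such that, whp as $k\to\infty$ in $\mathcal K_c$,
\[
\OPT(\Phi(k,c))=\CAN(\gamma(c)k).
\]
\end{corollary}
\begin{proof}
We have $\kmax(N+1)/\kmax(N)\to2$. For $\varepsilon\le1/4$ and large $k$, the two bounds of Theorem~\ref{thm:below} thus differ by at most 1. They differ only if some $\kmax(N)$ lies between $(1-\varepsilon)\gamma(c)k$ and $(1+\varepsilon)\gamma(c)k$, and the set of such $k$ has upper density $O(\varepsilon)$. Let $\varepsilon$ tend to 0 sufficiently slowly with $k$, and let $\mathcal K_c$ be the set of $k$ for which the bounds coincide. \qed
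\end{proof}

\section{Above the Threshold}\label{sec:above}

For $c>1/2$, the constraint graph has a giant component with linearly many independent cycles. By~\eqref{eq:straight}, however, implications still die out as long as $c<1$. The cycles will give the lower bound, and the short range of implications will give the upper bound.

\subsection{Implications Stay Local}

Call a set $U$ of parameters \emph{linked} if it can be ordered so that each member after the first is joined to an earlier one by a straight path.

\begin{lemma}[Linked Sets]\label{lem:linked}
For $0<c<1$ there is a constant $K$ such that, whp, every linked set $U$ with $|U|\le\log^2k$ has the following properties:
\begin{enumerate}[(a)]
\item at most $K(|U|+\log k)$ literals are reachable from the literals on $U$; and
\item some connected subgraph of cycle rank at most $K(1+|U|/\log k)$ contains $U$ and every straight path between two members of $U$.
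\end{enumerate}
Moreover, the expected number of literals $x$ with $\bar x\in\Out(x)$ is $O(1)$.
\end{lemma}
\begin{proof}
A \emph{$(j,r)$-skeleton} is a rooted subgraph built from one vertex by adding $j$ branches and then $r$ loops. Both are straight walks on new edges, starting at a vertex already present. A \emph{branch} visits a new vertex at every step. A \emph{loop} does so until its last step, which ends at a vertex already present, possibly on the loop itself. A $(j,r)$-skeleton has cycle rank $r$.

\emph{Counting skeletons.} Suppose that there are $D$ edges, and number the $D+1-r$ vertices in order of appearance. By adding branches in breadth-first order, we may assume that their starting numbers are nondecreasing. We choose those numbers, the lengths of all the walks, the two ends of each loop, the parameters, and the literals. The expected number of such skeletons in $\Phi(k,c)$ is thus at most
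\[
\binom{D+j}j\binom{D+j+r}{j+r}(D+1)^{2r}\,k^{D+1-r}\,2^{D+j+r}\,p^D .
\]
Fix $\lambda>1$ so close to 1 that $c\lambda^5<1$ and $\theta:=\ln\lambda-c(\lambda-1)>0$. We have $\binom{D+i}i\le\lambda^D(\frac\lambda{\lambda-1})^i$ and $(D+1)^{2r}\le\lambda^{D+1}(2r/\ln\lambda)^{2r}$. Let $v(S)$ be the number of vertices of $S$. Summing over $D$, the $(j,r)$-skeletons $S$ in $\Phi(k,c)$ satisfy
\begin{equation}\label{eq:skeleton}
\mathbb E\sum_S\lambda^{2v(S)}\le k\,C^{j+1}(Cr^2/k)^r
\end{equation}
for a constant $C$, where $0^0=1$. For $r\le\log^2k$ and large $k$, this is at most $C^{j+1}k^{1-r/2}$. If $\bar x\in\Out(x)$, then the parameter of $x$ is the root of a $(0,1)$-skeleton, so~\eqref{eq:skeleton} proves the last claim of the lemma.

\emph{Exploring from a skeleton.} Condition on the presence of $S$, and put both literals of each of its parameters in a queue. To process a literal $a$, reveal its arcs to literals on undiscovered parameters, and enqueue one such literal for each parameter reached. Let $Z(S)$ be the total number of literals enqueued. No constraint is examined twice, and none of those examined belongs to $S$. Hence $Z(S)$ is dominated by the total size of $2v(S)$ independent branching processes with offspring $\mathrm{Bin}(2k,p)$.

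Since $e^\theta e^{c(\lambda-1)}=\lambda$, induction on generations shows that the size $Y$ of one such process has $\mathbb E\,e^{\theta Y}\le\lambda$. The conditional expectation of $e^{\theta Z(S)}$ is therefore at most $\lambda^{2v(S)}$. For a sufficiently large $K$, Markov's inequality and~\eqref{eq:skeleton} now give the following whp, for all $j,r\le\log^2k$:
\begin{itemize}
\item every $(j,r)$-skeleton $S$ has $Z(S)\le K(j+1+\log k)$; and
\item there is no $(j,r)$-skeleton with $r>K(1+j/\log k)$.
\end{itemize}
Indeed, each statement fails with probability $O(1/k)$ for each pair $(j,r)$.

\emph{Enclosing a linked set.} Go through $U$ in order, following the straight path from each member until it first meets what has been built. This gives a $(j,0)$-skeleton containing $U$, with $j<|U|$. Add loops for as long as possible. By the second statement, we stop at a skeleton $S$ with at most $K(1+j/\log k)$ loops.

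No straight walk can leave a vertex of $S$ by an edge outside $S$ and afterwards arrive at a vertex of $S$. Otherwise its initial part, up to the first vertex that is repeated or lies in $S$, would be another loop. This proves (b).

Suppose that both $b$ and $\bar b$ were reachable from literals on $S$, for a parameter outside $S$. Say that $b\in\Out(a)$ and $\bar b\in\Out(a')$. The directed walk from $a$ through $b$ to the negation of $a'$ would contradict the previous paragraph. So the exploration never skips a reachable literal, and $Z(S)$ counts them all. This proves (a). \qed
\end{proof}

\subsection{Tipping Over}

Consider three parameters of which no two may both be 1. Every valid test leaves some two of them both 0. In general, a constraint $\{a,b\}$ is \emph{slack} in a test if $a$ and $b$ are both false. Cycles can force slack, as in this triangle, and slack uses up volume.

For $c>1/2$, let $x\in(0,1)$ solve $xe^{-x}=2ce^{-2c}$. Whp, the binomial random graph of average degree $2c+o(1)$ has $(c+o(1))k$ edges and $(\frac{2x-x^2}{4c}+o(1))k$ components~\cite{er}. Its cycle rank is thus $(\beta(c)+o(1))k$, where
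\[
\beta(c)=\frac{(2c-x)(2c+x-2)}{4c}\in(0,c).
\]
Define $\rho(c)\in(0,1/2)$ by $c\,H(\rho(c))=\beta(c)$, where $H$ is the binary entropy function. The next lemma is a signed analogue of the transition of random MAX CUT at the same density~\cite{cghs}.

\begin{lemma}[Unavoidable Slack]\label{lem:slack}
Let $1/2<c<1$ and $0<\rho<\rho(c)$. Keep one constraint, chosen uniformly, on each adjacent pair of parameters, and let $m$ be the number kept. Whp, every valid test has at least $\rho m$ kept constraints that are slack.
\end{lemma}
\begin{proof}
In a valid test, the constraint $\{X_i=\alpha,X_j=\alpha'\}$ is slack unless $X_i+X_j\equiv\alpha+\alpha'+1\pmod2$. Given the graph of kept constraints, the right sides are independent uniform bits. If that graph has cycle rank $r$, the vector of left sides takes only $2^{m-r}$ values over all tests. The probability that one of them is within Hamming distance $\rho m$ of the vector of right sides is at most $2^{-r+H(\rho)m}$. Whp over the graph, this is $2^{-\Omega(k)}$. \qed
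\end{proof}

\begin{theorem}[A Larger Leading Constant]\label{thm:lower}
For $1/2<c<1$, whp
\[
\OPT(\Phi(k,c))\ge\frac{1-o(1)}{1-\rho(c)}\,\log k .
\]
\end{theorem}
\begin{proof}
Fix $0<\rho<\rho(c)$. Whp, all degrees in the constraint graph are at most $\log k$. By Lemma~\ref{lem:linked}, whp every literal $a$ has $|\Out(a)|=O(\log k)$, and at most $\log k$ literals are infeasible. Discard the $O(\log^2k)$ kept constraints that contain an infeasible literal, and write each remaining one as an ordered pair $(a,b)$.

Take a covering array with $N$ rows, and let $A_a$ be the set of rows in which $a$ is true. Define
\[
I_{ab}=\{Z\subseteq\{1,\dots,N\}:A_a\subseteq Z,\ Z\cap A_b=\emptyset\}.
\]
Then $\log|I_{ab}|$ is the number of rows in which $\{a,b\}$ is slack. By Lemma~\ref{lem:slack}, its average over the remaining constraints is at least $(\rho-o(1))N$.

If $I_{ab}$ meets $I_{a'b'}$, then $A_a\cap A_{b'}=\emptyset$. So $a$ and $b'$ conflict, and the negation of $b'$ lies in $\Out(a)$. Given $(a,b)$, this leaves $O(\log^2k)$ choices for $(a',b')$. Each $Z$ thus belongs to $O(\log^2k)$ of the families, and convexity gives
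\[
(c-o(1))\,k\,2^{(\rho-o(1))N}\le\sum_{(a,b)}|I_{ab}|\le2^N\,O(\log^2k).
\]
Take logarithms and let $\rho\to\rho(c)$. \qed
\end{proof}

\subsection{A Soft Landing}

Some literals conflict with many others, which is why general bounds lose logarithmic factors. We show that those literals form small clusters of bounded chromatic number.

\begin{theorem}[Logarithmic Size up to Satisfiability]\label{thm:upper}
For $0<c<1$, there is a constant $C(c)$ such that whp $\OPT(\Phi(k,c))\le C(c)\log k$.
\end{theorem}
\begin{proof}
Assume that the system is satisfiable and has the properties in Lemma~\ref{lem:linked}, and let $t=\lceil5K\rceil$. A feasible literal $x$ is \emph{heavy} if $|\Out(x)|\ge t$, and \emph{light} otherwise. By Proposition~\ref{prop:pairs}, a light literal has fewer than $t$ conflicts. A \emph{cluster} is a component of the graph of conflicts among heavy literals. Note that a shortest directed path from a feasible literal uses distinct parameters, so it projects to a straight path.

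\emph{Clusters have size $O(\log k)$.} For each $x$ in a cluster $\mathcal C$, fix $F(x)\subseteq\Out(x)$ of size $t$. We choose $x_1,x_2,\ldots\in\mathcal C$ with disjoint sets $F(x_i)$, and maintain a linked set $U$ containing their parameters. Start with any $x_1$. Call $x\in\mathcal C$ \emph{blocked} if $F(x)$ contains a literal $z$ of some $F(x_i)$ already chosen.

If some literal of $\mathcal C$ is unblocked, then some unblocked $y$ conflicts with a blocked $x$. Choose $y$ next, and add the parameters of $z$, $x$, and $y$ to $U$. The set stays linked, because $z\in\Out(x_i)\cap\Out(x)$ and $\bar y\in\Out(x)$. After $n$ choices we have $|U|\le3n$. As long as $3n\le\log^2k$, Lemma~\ref{lem:linked}(a) gives $nt\le K(3n+\log k)$, and hence $2n\le\log k$. The process therefore stops with $n\le\log k$ and every literal of $\mathcal C$ blocked.

Now add the parameters of all the sets $F(x_i)$ to $U$. This gives a linked set of size at most $(t+3)\log k$. Every $x\in\mathcal C$ reaches a literal $z$ on this set, so $\bar x\in\Out(\bar z)$. By Lemma~\ref{lem:linked}(a), $|\mathcal C|\le K(t+4)\log k$.

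\emph{Clusters have bounded chromatic number.} The parameters of $\mathcal C$ form a linked set of size $O(\log k)$. By Lemma~\ref{lem:linked}(b), the straight paths between them lie in a connected subgraph of cycle rank $O(1)$. Take a spanning tree of that subgraph, and choose positive literals on it as in Section~\ref{sec:below}. Color $x\in\mathcal C$ by recording whether it is positive and, for each constraint $\{a,b\}$ of the subgraph outside the tree, which of $a,b$ lie in $\Out(x)$. This uses at most $\chi$ colors, for a constant $\chi$.

Let $x,y\in\mathcal C$ conflict, and take a shortest directed path from $x$ to $\bar y$. If it uses only tree edges, then exactly one of $x,y$ is positive. Otherwise it uses an arc $a\to\bar b$ from a constraint outside the tree. Then $a\in\Out(x)$ and $b\in\Out(y)$, and $a\notin\Out(y)$ because $y$ is feasible. In both cases the colors differ.

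\emph{The tests.} By Proposition~\ref{prop:pairs}, it suffices to cover the feasible pairs with sets of feasible literals without conflicts. For each index $i$ and each color, take from every cluster its $i$-th literal, if there is one, together with the literals of that color in the cluster that do not conflict with it. These $O(\log k)$ sets cover all feasible pairs within clusters.

For the other pairs we use random marking, as in~\cite{alon}. Mark each feasible literal with probability $1/2$, and pick a uniformly random color for each cluster, all independently. Select the marked heavy literals that have the color picked for their cluster, and the marked light literals that conflict with no marked literal. The selected set has no conflicts. It contains a given feasible pair not within one cluster with probability at least $\chi^{-2}2^{-2t}$. By a union bound over the $O(k^2)$ pairs, $O(\log k)$ independent repetitions cover them all with positive probability. \qed
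\end{proof}

\section{What Becomes of Balance}\label{sec:balance}

A column of length $N$ is \emph{balanced} if its weight is $\lfloor N/2\rfloor$ or $\lceil N/2\rceil$. A system is \emph{reduced} if no parameter is fixed and no two parameters have more than one infeasible pair of values. Conjecture~1 of Serra et al.~\cite{serra} states that every reduced system has an optimal covering array in which the unconstrained parameters are balanced. Stevens~\cite{stevens} had shown that constraints can force unbalanced columns, in a ternary example in which every parameter is constrained.

Consider the following matrix, in which the last parameter is unconstrained:
\[
\arraycolsep4pt
\mathbf M^{(3)}=\left(\begin{array}{cccc|cccc|c}
1&1&1&1&0&0&0&0&1\\
0&0&0&0&1&1&1&1&1\\\hline
1&0&0&0&1&0&0&0&0\\
0&1&0&0&0&1&0&0&0\\
0&0&1&0&0&0&1&0&0\\
0&0&0&1&0&0&0&1&0
\end{array}\right).
\]
It is the case $n=4$ of a family of counterexamples with unbounded imbalance.

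\begin{proposition}[Forced Imbalance]\label{prop:counter}
For $n\ge4$, take parameters $X_1,\dots,X_n$, $Y_1,\dots,Y_n$, and $Z$, subject to $(X_i,Y_j)\ne(1,1)$ for all $i\ne j$. This system is reduced and has optimum $n+2$. In every optimal covering array, the column of $Z$ has weight $2$ or $n$.
\end{proposition}
\begin{proof}
Use one row with ones on all $X_i$ and $Z$, one row with ones on all $Y_i$ and $Z$, and for each $i$ a row with ones on $X_i$ and $Y_i$ only. These valid tests cover every pair that is not explicitly forbidden. Hence the system is reduced and $n+2$ tests suffice.

Conversely, a test with $X_i=Y_i=1$ has all other $X_j$ and $Y_j$ equal to zero, so $n$ such tests are needed. A test with two ones among the $X_i$ has all $Y_j$ equal to zero, and vice versa, so two more tests are needed. If there are only $n+2$ tests, one of those two has all $X_i=1$ and the other has all $Y_i=1$. Each $X_i$ and each $Y_i$ then has exactly two ones, and $Z$ must differ in those two rows. So $Z$ takes one value in the first $n$ tests and the opposite value in the other two. \qed
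\end{proof}

For typical systems, the intuition behind the conjecture is right up to the threshold. Let $w_i$ be the weight of column $i$.

\begin{theorem}[Threshold for Balance]\label{thm:balance}
Consider covering arrays for $\Phi(k,c)$, with $N$ denoting the number of rows.
\begin{enumerate}[(a)]
\item Let $0<c<1/2$. Whp, every optimal array has $|w_i-N/2|\le\sqrt{N\ln N}$ for all but $o(k)$ parameters. Whp as $k\to\infty$ in $\mathcal K_c$, some optimal array has balanced columns for all unconstrained parameters.
\item Let $1/2<c<1$. There is $\delta>0$ such that, whp, every array has $|w_i-N/2|\ge\delta N$ for at least $\delta k$ parameters.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Theorem~\ref{thm:below} and~\eqref{eq:kmax}, an optimal array has $2^N=O(k\sqrt N)$. By Hoeffding's inequality, at most $2^{N+1}/N^2=o(k)$ words violate the stated bound. The $k-o(k)$ parameters in tree components have distinct columns, which proves the first claim. For $k\in\mathcal K_c$, the array built in Theorem~\ref{thm:volume} is whp optimal, and its singletons are balanced.

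(b) Fix $0<\rho<\rho(c)$ and let $u_i=|w_i-N/2|$. A constraint $\{a,b\}$ on parameters $i,j$ is slack in $N-|A_a|-|A_b|\le u_i+u_j$ rows. By Lemma~\ref{lem:slack}, $\rho mN\le\sum_i\deg(i)\,u_i$, with degrees taken in the graph of kept constraints. If fewer than $\delta k$ parameters have $u_i\ge\delta N$, the Cauchy--Schwarz inequality gives
\[
\rho m\le2\delta m+\Big(\delta k\sum_i\deg(i)^2\Big)^{1/2}.
\]
Whp $m\sim ck$ and $\sum_i\deg(i)^2=O(k)$, so this is impossible for small $\delta$. \qed
\end{proof}

\section{Conclusion}

We have described pairwise testing of $k$ binary parameters under $ck$ random constraints, at every fixed density $c<1$ other than $1/2$:
\begin{enumerate}[(i)]
\item below $1/2$, the Kleitman--Spencer formula remains valid with $(\gamma(c)+o(1))k$ in place of $k$, and optimal arrays are nearly balanced; whereas
\item above $1/2$, a positive fraction of the columns is far from balanced and the leading constant increases, although $O(\log k)$ tests still suffice.
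\end{enumerate}

These results are asymptotic, and we have not estimated how large $k$ must be for them to apply. Two questions remain open. The first is whether $(1+o(1))\log k$ tests suffice at $c=1/2$. The second is whether $\OPT(\Phi(k,c))/\log k$ converges for $1/2<c<1$, and to what value.

\end{document}
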